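# Approximate Strategy-Proofness on Regular Hybrid Domains: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji, Roy, Sadhukhan, Sen and Zeng call a preference domain regular if it satisfies minimal richness, diversity and no-restoration. They prove that such a domain is single-peaked outside a middle interval $M$, and that its unanimous and strategy-proof random rules are probabilistic fixed ballot rules. We ask how far strategy-proofness can be relaxed in this characterization. For every sufficiently long middle interval, we construct a regular domain and an anonymous, unanimous rule that is at constant distance from every unanimous and strategy-proof rule, although no manipulation gains more than $2^{-c|M|}$. Here $c>0$ is an absolute constant, and two voters suffice. We also prove a stability theorem for all regular domains. It shows that the example is optimal up to the constant in the exponent and a factor polynomial in the numbers of voters and alternatives.

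## 1. Introduction

This paper has two aims. The first is to show that the characterization of strategy-proof random voting rules by Chatterji, Roy, Sadhukhan, Sen and Zeng (2022), henceforth CRSSZ, can collapse under an exponentially small relaxation of incentives. The second is to bound from the other side the relaxation that it tolerates.

CRSSZ consider *regular* domains. In such a domain every alternative is the peak of some preference, and two preferences are reverses of each other. Moreover, any two preferences can be linked by adjacent swaps that switch a given pair of alternatives at most once. CRSSZ show that these axioms force preferences to be single-peaked outside a middle interval $M$, and they describe all unanimous and strategy-proof random social choice functions (RSCFs). If $|M|\ge3$ and all peaks lie in $M$, each of these RSCFs acts as a random dictatorship. In particular, it never selects a compromise that is nobody's peak.

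A designer may be content with a rule under which no lie gains more than $\delta$ in expected utility, for utilities in $[0,1]$. On a fixed domain with a fixed electorate, compactness implies that unanimous rules of this kind approach the rules of CRSSZ as $\delta\to0$. The question is how small $\delta$ must be.

Theorem 1 shows that it may have to be exponentially small. For any thresholds with $|M|$ sufficiently large, we construct a regular domain and an anonymous, unanimous two-voter RSCF with $\delta\le2^{-c|M|}$. At a profile with both peaks in $M$, it selects neither peak with probability at least $0.49$. The construction extends to any number of voters, with $0.24$ in place of $0.49$. It includes domains on which the only unanimous and strategy-proof RSCFs are random dictatorships.

Theorem 2 supplies the converse. With $n$ voters and $m$ alternatives, every unanimous $\delta$-strategy-proof RSCF on a regular domain is within $(nm)^C4^{|M|}\delta$ of a unanimous and strategy-proof one, for an absolute constant $C$. Thus the single-peaked ends cost at most a polynomial factor, while the middle can cost an exponential one.

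CRSSZ remark that no-restoration is a weak ordinal counterpart of convexity. Our results measure the difference. If the domain contains a *shortest* sequence of swaps between any two of its preferences, the bound of Theorem 2 becomes polynomial. By Theorem 1, no-restoration alone cannot deliver this.

Section 1.1 discusses earlier work and Section 2 gives the model. Sections 3 and 4 present the two theorems, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Relationship with the Literature

The exact theory begins with Gibbard (1977) for the complete domain and Ehlers, Peters and Storcken (2002) for single-peaked preferences. No-restoration is due to Sato (2013). Chatterji and Zeng (2018) and Kumar et al. (2021) derive the tops-only property from conditions of this kind, and Peters, Roy and Sadhukhan (2021) treat single-peakedness on graphs. Farace (2026) represents all strategy-proof RSCFs on domains that contain shortest swap sequences, which he calls *isometric*. These results concern exact incentives. Our proof of Theorem 2 adapts Gibbard's analysis of adjacent swaps and the cycle arguments of CRSSZ, with control of the errors.

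Chatterji, Sen and Zeng (2014) construct exactly strategy-proof compromise rules on domains whose deterministic rules are dictatorial. Theirs are the examples closest in spirit to ours. Our domain is of a different kind, since the theorem of CRSSZ applies to it and excludes every exact compromise in $M$.

Small gains from manipulation were studied by Schummer (2004) and, in voting, by Birrell and Pass (2011). The positive results of Birrell and Pass exploit the small influence of one voter in a large electorate, which is unavailable with two voters. Leung, Lui and Pass (2015) prove stability of anonymous random dictatorship on the complete domain when unanimity is relaxed. We know of no earlier exponential lower bound of the present kind.

Two ideas in our construction have precedents. Nissim, Smorodinsky and Tennenholtz (2012) offset a voter's influence on one part of a lottery by a penalty in another part. Long paths whose distant points remain distinguishable are the subject of the snake-in-the-box codes of Kautz (1958).

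## 2. The Basic Model

There are $m\ge3$ alternatives, forming the set $A$, and $n\ge2$ voters, forming the set $N$. A preference $P_i$ is a linear order on $A$, with peak $r_1(P_i)$. Its *upper contour set at $a$* consists of $a$ and all alternatives above $a$. A domain $\mathbb D$ is a set of preferences, and $\mathbb D_{ab}$ denotes those that rank $a$ above $b$.

Two preferences are *adjacent* if they differ by a swap of two consecutive alternatives. A *path* is a sequence of preferences in $\mathbb D$, each adjacent to the next.

**Definition 1.** A domain is **regular** if it satisfies the following conditions.

- *Minimal richness:* every alternative is the peak of some preference.
- *Diversity:* it contains a preference $\underline P$ and its reverse $\overline P$.
- *No-restoration:* for any two preferences and any two alternatives, some path joins the preferences and switches the alternatives at most once.

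An RSCF is a map $\varphi:\mathbb D^n\to\Delta(A)$. We write $\varphi_U(P)$ for the probability of $U\subseteq A$, and $\mathbf e_a$ for the lottery concentrated on $a$. The RSCF is *unanimous* if $\varphi(P)=\mathbf e_a$ whenever all peaks equal $a$. It is *anonymous* if it is invariant under permutations of the voters. The *distance* between $\varphi$ and $\psi$ is $\max_{P,U}|\varphi_U(P)-\psi_U(P)|$.

**Definition 2.** An RSCF is **$\delta$-strategy-proof** if
$$\varphi_U(P_i',P_{-i})\le\varphi_U(P_i,P_{-i})+\delta$$
for all $i,P_i,P_i',P_{-i}$ and every upper contour set $U$ of $P_i$. It is **strategy-proof** if this holds with $\delta=0$.

Equivalently, no misreport gains more than $\delta$ for any utility function with values in $[0,1]$ that represents $P_i$.

On a regular domain, label the alternatives so that $\underline P=(a_1\,a_2\cdots a_m)$. Thresholds $1\le\underline k<\overline k\le m$ define the intervals $L=[a_1,a_{\underline k}]$, $M=[a_{\underline k},a_{\overline k}]$ and $R=[a_{\overline k},a_m]$. A preference is *$(\underline k,\overline k)$-hybrid* if two conditions hold:

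- within each of $L$ and $R$, it declines as one moves away from its peak;
- if its peak is in $L$ (respectively $R$), its best element of $M$ is $a_{\underline k}$ (respectively $a_{\overline k}$).

The graph $\Gamma(\mathbb D)$ on $A$ joins two distinct alternatives if they are the peaks of two adjacent preferences in $\mathbb D$.

**Definition 3.** Let $(\beta_S)_{S\subseteq N}$ be lotteries such that $\beta_\emptyset=\mathbf e_{a_1}$, $\beta_N=\mathbf e_{a_m}$, and each $\beta_S([a_k,a_m])$ is nondecreasing in $S$. The associated **probabilistic fixed ballot rule** (PFBR) is given by
$$\psi_{[a_k,a_m]}(P)=\beta_{S(k,P)}([a_k,a_m]),\qquad S(k,P)=\{i:r_1(P_i)\in[a_k,a_m]\}.$$
It is a **$(\underline k,\overline k)$-PFBR** if, for some probability vector $\varepsilon$ on $N$, we have $\beta_S(R)=\varepsilon(S)$ and $\beta_S(L)=1-\varepsilon(S)$ for all $S$.

Our proofs use the following results.

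**Fact** (CRSSZ, Theorems 1 and 2 and Lemmas 5–7 of the arXiv version). *Every regular domain has thresholds with the following properties.*

1. *All its preferences are $(\underline k,\overline k)$-hybrid.*
2. *$\Gamma(\mathbb D)$ is the union of the line $(a_1,\dots,a_{\underline k})$, a connected graph on $M$, and the line $(a_{\overline k},\dots,a_m)$. If $|M|\ge3$, the graph on $M$ has no leaf.*
3. *An RSCF is unanimous and strategy-proof if and only if it is a PFBR and, when $|M|\ge3$, a $(\underline k,\overline k)$-PFBR.*

We call these the thresholds of the domain. If $\Gamma(\mathbb D)$ has a cycle, then $M$ is what remains after repeatedly deleting leaves. When all peaks lie in $M$, a $(\underline k,\overline k)$-PFBR selects the random dictatorship lottery $\sum_i\varepsilon_i\mathbf e_{r_1(P_i)}$.

## 3. Regular Domains and Their Fragility

Our main result is the following.

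**Theorem 1.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $n\ge2$ and $1\le\underline k<\overline k\le m$, with $|M|=\overline k-\underline k+1\ge m_0$. Then there exist a regular domain with these thresholds and an anonymous, unanimous RSCF $\varphi$ on it such that:*

1. *$\varphi$ is $(2^{-c|M|}/n)$-strategy-proof;*
2. *at some profile with all peaks in $M$, the alternatives that are nobody's peak receive probability at least $0.24$, and at least $0.49$ if $n=2$.*

*Hence $\varphi$ is at distance at least $0.24$ ($0.49$ if $n=2$) from every unanimous and strategy-proof RSCF.*

The proof is in Appendix A. We describe its idea for two voters.

Each voter owns half of the probability. Certain preferences, which we call *setters*, restrict the menu from which the other voter chooses with her half. Adjacent setters must impose nearly the same restriction, so the restriction is built up along an exponentially long path. The obstacle is that a setter likes the restriction and can report a distant point of the path.

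To deter this, a setter's ranking encodes her position on a clock with many hands. Each hand determines an alternative that she offers to the other voter. She likes the alternatives at which her hands point and dislikes those far from them. A lie that moves one hand slightly moves several faster hands a long way, and the loss on those hands outweighs the gain. The weights of the hands decrease geometrically as their speed increases, so the gains that go undeterred are exponentially small.

A single clock would violate no-restoration, since its alternatives rise and fall repeatedly. We therefore use three clocks and let the least advanced one govern the restriction. Any two alternatives belong to at most two clocks. The third can then be wound back while their relative ranking stays fixed.

**Remark 1.** For $\underline k=1$ and $\overline k=m$, the unanimous and strategy-proof RSCFs on our domain are exactly the random dictatorships. The proof gives $c=2^{-72}$. The result is asymptotic, and we have not optimized the constants.

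## 4. Probabilistic Fixed Ballot Rules and a Stability Bound

For a regular domain, let $\lambda(\mathbb D)$ be the least positive integer such that, for all $a\ne b$, any two members of $\mathbb D_{ab}$ are joined within $\mathbb D_{ab}$ by a path of at most $\lambda(\mathbb D)$ steps.

**Theorem 2.** *There is an absolute constant $C$ such that every unanimous and $\delta$-strategy-proof RSCF on a regular domain $\mathbb D$ is within distance*
$$(nm)^C\,\min\{2^{|M|},\lambda(\mathbb D)\}^2\,\delta$$
*of a unanimous and strategy-proof RSCF.*

The proof is in Appendix B. Errors accumulate along paths, but a path can be shortened whenever an upper contour set recurs, and hybrid preferences have at most $m^42^{|M|}$ upper contour sets. This yields an approximate tops-only property. The rest of the argument takes place on $\Gamma(\mathbb D)$ and loses only polynomial factors.

**Remark 2.** Fix $n$, and consider the largest tolerance $\delta$ that forces distance at most $1/5$ on all regular domains with $m$ alternatives. The two theorems show that it is $2^{-\Theta(m)}$.

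**Remark 3.** The bound is polynomial in $n$ and $m$ if $|M|=O(\log m)$. It is also polynomial on isometric regular domains, where $\lambda(\mathbb D)\le\binom m2$. Since $\lambda(\mathbb D)\le|\mathbb D|$, any two-voter example as in Theorem 1 with $M=A$ needs exponentially many preferences.

## 5. Conclusion

The characterization of CRSSZ is stable on every regular domain, but in the worst case the tolerated gain from manipulation is exponentially small in the length of the middle interval. Our bounds leave the best constant in the exponent undetermined. They also leave open the best polynomial on isometric regular domains.

# Appendix

## A. Proof of Theorem 1

The proof has four steps. The first three treat the case $M=A$: Step 1 constructs the domain, Step 2 constructs the RSCF, and Step 3 bounds the gains from manipulation. Step 4 attaches the single-peaked ends.

### Step 1. The domain

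Put $q=2^{64}$ and $K=\lfloor(|M|-6)/(2q+4)\rfloor$, and assume $K\ge127$. There are three kinds of alternatives.

- **Gates** form the sets $G_0,\dots,G_{K+1}$.
- **Flags** form the sets $Y_0,\dots,Y_K$.
- **Digits** form the sets $Z_1,\dots,Z_K$, each of size $2q$.

Each $G_l$ and $Y_k$ has two elements, except that $G_0$ is enlarged to bring the total to $|M|$. The elements of $X_l=G_l\cup Z_l$ have *level* $l$, where $Z_0=Z_{K+1}=\emptyset$. Put $X=\bigcup_lX_l$, $Y=\bigcup_kY_k$ and $Y_{\ge k}=\bigcup_{k'\ge k}Y_{k'}$.

Name the digits of level $l$ as $z_{l,t}$, $t=0,1,2,\dots$, with $z_{l,t}=z_{l,t+q}$ for $t\ge q$ and no other identifications. Thus all indices of one digit are congruent modulo $q$, and a digit with an index below $q$ has no other index.

A *state* is a triple $s=(s_0,s_1,s_2)\in\{2,\dots,2^{K+1}\}^3$. Level $l\in\{1,\dots,K\}$ and its digits belong to *clock* $l\bmod3$. The *hand* of level $l$ is at
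$$p_l(s)=s_{l\bmod3}/2^l.$$
A digit of level $l$ is *lit* at $s$ if it has an index $t$ with $|t-p_l(s)|<1$. It is *dark* if it has no index with $|t-p_l(s)|<2$.

The domain $\mathbb D$ is the union of the following *cells*. Each cell contains all preferences that satisfy its conditions. One set is "above" another if each of its members is above each member of the other.

- **Hub cells** $\mathbb H(a)$, for $a\in G_0\cup Y_0$. The peak is $a$, and $X$ is above $Y_{\ge2}$.
- **Chooser cells** $\mathbb C(x)$, for $x\in G_j$ and $0\le j\le K+1$. The peak is $x$, and $X$ is above $Y$. For $0\le l\le j-2$, $X_{l+1}$ is above $X_l$, and $Z_l$ is above $G_l$.
- **Chooser cells** $\mathbb C(z,x)$, for $x\in G_j$ and $z\in Z_{j+1}$. Take the members of $\mathbb C(x)$ that rank $z$ second, and swap their first two alternatives.
- **Setter cells** $\mathbb S(y,s)$, for $y\in Y_k$, $1\le k\le K$ and $2^k\le\min s\le2^{k+1}$. The peak is $y$, and $X$ is above $Y_{\ge k+2}$. For every level $l$:
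  - (a) the lit digits of level $l$ are above $G_l$;
  - (b) $G_l$ is above $X_{l'}$ for all $l'>l$;
  - (c) the dark digits of level $l$ are below $X_{l'}$ for all $l'>l$.

All cells are nonempty. For setters, conditions (a)–(c) hold if $X$ is ordered as
$$G_0,\ \mathrm{lit}_1,\ G_1,\ \dots,\ \mathrm{lit}_K,\ G_K,\ G_{K+1},\ Z_K\setminus\mathrm{lit}_K,\ \dots,\ Z_1\setminus\mathrm{lit}_1. \tag{1}$$

Each cell is the set of linear extensions of a partial order. Two members of a cell can be joined inside it by repeatedly swapping a consecutive pair on which they disagree. Hence the intersection of a cell with $\mathbb D_{ab}$ is connected.

**Lemma 1** (Ticking). *Let $P\in\mathbb S(y,s)\cap\mathbb D_{ab}$. Let $\mathbb S(y,s')$ be a cell such that $s'$ differs from $s$ only in coordinate $\kappa$, by one. Suppose either that neither $a$ nor $b$ is a digit of clock $\kappa$, or that $a$ is a flag which $P$ ranks above $X$. Then $P$ is joined within $\mathbb D_{ab}$ to a member of $\mathbb S(y,s')$. In the second case, this member also ranks $a$ above $X$.*

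*Proof.* Each hand moves by at most $1/2$, so no digit is lit in one state and dark in the other. Reposition the following digits, one at a time.

- Put each newly lit digit of level $l$ immediately above the best gate in $G_l$.
- Put each newly dark digit of level $l$ immediately below the worst other element of $X_l\cup\dots\cup X_{K+1}$.

Each repositioned digit is next to another element of $X$ of level at least $l$. It therefore remains below the peak and the gates of lower levels. It also remains above $Y_{\ge k+2}$ and above the lower-level digits already placed as dark. The result lies in $\mathbb S(y,s)\cap\mathbb S(y,s')$. Only digits of clock $\kappa$ have moved, and a flag that was above $X$ still is. So the result lies in $\mathbb S(y,s)\cap\mathbb D_{ab}$, which is connected. ∎

**Lemma 2.** *The domain $\mathbb D$ is regular, and $\Gamma(\mathbb D)$ has no leaf.*

*Proof.* Every alternative is the peak of some cell. For diversity, fix $y_0\in Y_0$. Rank the other flags first, beginning with a flag in $Y_K$. Then rank $X$ as in (1) for the state $s^*=(2^{K+1},2^{K+1},2^{K+1})$, and put $y_0$ last. This preference is a setter, and its reverse lies in $\mathbb H(y_0)$.

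We next show that each $\mathbb D_{ab}$ is connected. Note that raising an alternative other than $b$ keeps $a$ above $b$.

*Case 1: $a\notin Y_{\ge2}$ or $b\notin X$.* Fix $x_0\in G_0\setminus\{b\}$. We join each $P\in\mathbb D_{ab}$ to $\mathbb H(x_0)$ within $\mathbb D_{ab}$.

- If $P$ is in a hub cell, raise $x_0$ to the top.
- If $P\in\mathbb C(x)$ with $x\in G_j$ and $j\ge1$, raise some $x'\in G_{j-1}\setminus\{b\}$ to the top. The preference stays in $\mathbb C(x)$ until the last swap, which takes it into $\mathbb C(x')$. Repeat until $j=0$, where $\mathbb C(x)\subseteq\mathbb H(x)$.
- If $P\in\mathbb C(z,x)$ with $x\in G_j$, raise some $x'\in G_j\setminus\{b\}$ to the top. The path stays in $\mathbb C(z,x)\cup\mathbb C(z,x')$ until it enters $\mathbb C(x')$.
- If $P\in\mathbb S(y,s)$ with $y\in Y_k$, choose a clock that has neither $a$ nor $b$ among its digits. By Lemma 1, decrease its coordinate to $2^k$. Move the flags of $Y_{k+1}$, if any, to the bottom. If $b$ is a flag, then put $b$ last. The result is in the same cell and, by the case assumption, in $\mathbb D_{ab}$. Now raise some $y'\in Y_{k-1}\setminus\{b\}$ to the top. This leads to a setter cell with peak $y'$ if $k\ge2$, and to $\mathbb H(y')$ if $k=1$. Repeat.

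*Case 2: $a\in Y_{\ge2}$ and $b\in X$.* Every $P\in\mathbb D_{ab}$ is a setter, with peak in some $Y_k$ such that $a\notin Y_{\ge k+2}$. Raise $a$ above $X$ within the cell. By Lemma 1, increase every coordinate below $2^{k+1}$ to that value. If $k<K$, raise a flag of $Y_{k+1}$ to the top and repeat. Finally raise a fixed $y^*\in Y_K$ to the top. This joins $P$ to $\mathbb S(y^*,s^*)$ within $\mathbb D_{ab}$.

The moves of Case 1, made without regard to $a$ and $b$, show that $\mathbb D$ is connected. Suppose $P\in\mathbb D_{ab}$ and $P'\in\mathbb D_{ba}$. Then some $Q\in\mathbb D_{ab}$ is adjacent to some $Q'\in\mathbb D_{ba}$. Joining $P$ to $Q$ within $\mathbb D_{ab}$, and $Q'$ to $P'$ within $\mathbb D_{ba}$, switches the pair once. This proves no-restoration.

The same moves show that $\Gamma(\mathbb D)$ contains all edges between $G_j$ and $X_{j+1}$, and all edges between $Y_k$ and $Y_{k+1}$. So it has no leaf. ∎

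By the Fact, the middle interval of $\mathbb D$ is the whole set of alternatives.

### Step 2. The RSCF

Assign to each setter the lexicographically largest state of a cell that contains it. Put
$$\rho=2^{1/64},\qquad w_l=\frac{\rho^l}{\sum_{t=1}^{K+1}\rho^t},\qquad \alpha_l(s)=\min\{1,\max\{0,\,2^{-l}\min s-1\}\}.$$
For a setter with peak in $Y_k$, we have $\alpha_l(s)=1$ when $l<k$ and $\alpha_l(s)=0$ when $l>k$. Let $\mu_l^s$ be the lottery on the lit digits that gives $z_{l,t}$ probability $1-|t-p_l(s)|$ whenever this is positive.

For $z\in Z_l$, let $f(P,z)$ be the best element according to $P$ of the menu
$$Y\cup X_0\cup\dots\cup X_{l-1}\cup G_l\cup\big(\{z\}\setminus\{r_1(P)\}\big).$$
If $r_1(P)\in Y\cup G_0$, then $f(P,z)=r_1(P)$. Every other preference lies in a cell $\mathbb C(x)$ or $\mathbb C(z_0,x)$. If $x\in G_j$, then
$$f(P,z)=\begin{cases}z&\text{if }l\le j-2,\\ \text{the best element of }\{z\}\cup G_{j-1}&\text{if }l=j-1,\\ x&\text{if }l\in\{j,j+1\},\\ r_1(P)&\text{if }l\ge j+2.\end{cases}\tag{2}$$

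Define a lottery $\xi(P,Q)$ as follows. If $Q$ is a setter with state $s$, she *offers* the digit $z\in Z_l$ with probability $w_l\alpha_l(s)\mu_l^s(z)$, and the outcome is then $f(P,z)$. With the remaining probability she makes no offer, and the outcome is $r_1(P)$. If $Q$ is not a setter, the outcome is always $r_1(P)$. Set
$$\varphi(P_1,\dots,P_n)=\frac1{n(n-1)}\sum_{i\ne i'}\xi(P_i,P_{i'}).$$

This RSCF is anonymous. It is also unanimous: a common peak in $Y$ belongs to every menu, and if the common peak is in $X$, nobody is a setter.

Give $\lfloor n/2\rfloor$ voters a preference with peak in $G_{K+1}$, and give the others a setter preference with state $s^*$. When $P_i$ is of the first kind and $P_{i'}$ of the second, (2) shows that $\xi(P_i,P_{i'})$ selects nobody's peak with probability $1-w_{K+1}$. Moreover,
$$w_{K+1}=\frac{1-\rho^{-1}}{1-\rho^{-K-1}}\le\frac43\cdot\frac{\ln2}{64}<0.02.$$
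Such pairs make up at least a quarter of all ordered pairs, and half of them when $n=2$. This proves statement 2 of the theorem.

### Step 3. Incentives

We first consider the lottery in which the manipulating voter chooses from the menu.

**Lemma 3.** *For all $P,Q,Q'\in\mathbb D$ and every upper contour set $U$ of $Q$, we have $\xi_U(Q',P)\le\xi_U(Q,P)$.*

*Proof.* The distribution of offers depends only on $P$. Without an offer, $Q$ obtains her peak. If the offer $z$ is not her peak, $f(Q,z)$ is her best element of a menu that contains $f(Q',z)$. If $z$ is her peak, then by (2) she obtains her second alternative.

It remains to consider $U=\{z_0\}$, where the peak $z_0$ of $Q$ is a digit, say of level $l$. By (2), every report with peak $z_0$ obtains $z_0$ exactly when no digit of level at most $l$ is offered. This has probability at least $w_{K+1}$. Any other report obtains $z_0$ only when $z_0$ is offered, which has probability at most $w_l\le w_{K+1}$. ∎

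The next lemma is the main estimate.

**Lemma 4.** *Let $Q,Q'$ be setters with peaks in $Y_k,Y_{k'}$, where $k'\le k+1$. Let $P$ be a chooser with peak $a$, and let $U$ be an upper contour set of $Q$ with $a\notin U$. Then*
$$\xi_U(P,Q')-\xi_U(P,Q)\le17w_{62}.$$

*Proof.* Let $s,s'$ be the states of $Q,Q'$. Unprimed symbols refer to $s$ and primed ones to $s'$. "Lit" and "dark" refer to $s$ unless stated otherwise. Let $j$ be as in (2), and put $T_l=\{z\in Z_l:f(P,z)\in U\}$.

We have $\alpha_l=\alpha_l'=0$ for $l>k+1$. Let $h$ be the largest $l\le\min\{K,k+1\}$ with $T_l\ne\emptyset$. If there is none, both probabilities vanish. Otherwise their difference is
$$\sum_{l=1}^hw_l\Big[(\alpha_l'-\alpha_l)\,\mu_l'(T_l)+\alpha_l\big(\mu_l'(T_l)-\mu_l(T_l)\big)\Big].\tag{3}$$

**Claim 1.** *Each $T_l$ contains all lit digits of level $l$ or contains no dark digit. If $l\le h-3$, both statements hold and $\alpha_l=1$.*

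For $l\ge j$, (2) shows that $T_l$ is $\emptyset$ or $Z_l$. For $l\le j-1$, condition (c) puts the dark digits of level $l$ below $a$, hence outside $U$. If $l\le j-2$, then $T_l=U\cap Z_l$, which contains no dark digit.

If $l=j-1$, let $x^*$ be the best gate of $G_l$ according to $P$. When $x^*\in U$, condition (a) puts all lit digits of level $l$ in $U$, and hence in $T_l$. When $x^*\notin U$, we have $T_l\subseteq U$, so $T_l$ contains no dark digit.

Now let $l\le h-3$. Since $a\notin U$, (2) gives $h\le j+1$, so $l\le j-2$. It also shows that $U$ contains an element of level $h$ or $h-1$. By (a) and (b), $U$ therefore contains all lit digits of level $l$. Finally, $l\le k-2$ gives $\alpha_l=1$. This proves the claim.

Call level $l$ *exposed* if all its digits that are lit at $s'$ are dark at $s$. By Claim 1, an exposed level has $\mu_l'(T_l)-\mu_l(T_l)\le0$, and this difference is $-1$ if $l\le h-3$.

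Let $d_l$ be the distance from $p_l'-p_l$ to $q\mathbb Z$. If a digit is lit at $s'$ and not dark at $s$, then $d_l<3$, because its indices are congruent modulo $q$. So every level with $d_l\ge3$ is exposed.

We also have $\mu_l'(T_l)-\mu_l(T_l)\le d_l$ at every level. This is clear if $T_l$ contains all lit digits. Otherwise $T_l$ contains no dark digit. In that case, let $I$ be the set of indices $t$ with $|t-p_l|<2$ and $z_{l,t}\in T_l$. Let $F$ equal $1$ on $I+q\mathbb Z$ and $0$ on the other integers, and interpolate linearly. Then $\mu_l(T_l)=F(p_l)$ and $\mu_l'(T_l)\le F(p_l')$. The inequality follows because $F$ is $1$-Lipschitz and $q$-periodic.

Consequently (3) is at most $\Sigma_1+\Sigma_2-E$, where
$$\Sigma_1=\sum_{l\le h,\ d_l<3}w_ld_l,\qquad \Sigma_2=\sum_{l\le h}w_l\max\{0,\alpha_l'-\alpha_l\},\qquad E=\sum_{\substack{l\le h-3\\ l\text{ exposed}}}w_l.$$

**Claim 2.** $\Sigma_1\le E/2+12w_{60}$.

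Since $p_{l-3}'-p_{l-3}=8(p_l'-p_l)$,
$$d_{l-3}=8d_l\quad\text{whenever }l>3\text{ and }d_l\le q/16.\tag{4}$$
Partition the levels $l\le h$ with $d_l<3$ into *runs*, that is, maximal progressions $l_0,l_0+3,l_0+6,\dots$. By (4), a run starting at $l_0$ contributes at most
$$3w_{l_0}\sum_{t\ge0}(\rho^3/8)^t\le4w_{l_0}.$$

Consider the levels $l_0-3t\ge1$ with $1\le t\le20$. As $3\cdot8^{19}\le q/16$, (4) gives $d_{l_0-3t}=8^td_{l_0}\ge d_{l_0-3}$. Maximality of the run gives $d_{l_0-3}\ge3$. So these levels are exposed, are at most $h-3$, and belong to no run. In particular, they lie above every lower run on the same clock, and distinct runs yield disjoint sets of such levels.

If $l_0>60$, there are twenty of them, with total weight at least $20\rho^{-60}w_{l_0}\ge10w_{l_0}$. These runs together contribute at most $E/2$. If $l_0\le60$, the run is the lowest on its clock. There are at most three such runs, and they contribute at most $12w_{60}$. This proves the claim.

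**Claim 3.** $\Sigma_2\le E/2+5w_{62}$.

Only levels $k$ and $k+1$ can contribute. Suppose $\Sigma_2>0$. Then $h\ge k$ and $\min s'>\min s$. Choose $\kappa$ with $s_\kappa=\min s$, and put
$$\Delta=s_\kappa'-s_\kappa\ge\min s'-\min s\ge1,\qquad u=\min\{k,\lfloor\log_2\Delta\rfloor\}.$$
Each contributing level has $\alpha_l'-\alpha_l\le\min\{1,\Delta/2^k\}\le2^{u+1-k}$. Hence
$$\Sigma_2\le(1+\rho)w_k2^{u+1-k}\le5w_u.$$
This suffices if $u\le62$.

Otherwise, consider the twenty levels $l$ of clock $\kappa$ with $u-62\le l\le u-3$. Each satisfies $l\le h-3$ and $p_l'-p_l=\Delta/2^l\ge8$. Each is also exposed:

- If $u<k$, then $p_l'-p_l<2^{63}=q/2$, so $d_l\ge8$.
- If $u=k$, then $p_l\le2^{k+1-l}\le q/2$. A digit that is not dark has an index $t<p_l+2<q$. This is its only index, and $t<p_l'-1$. So the digit is not lit at $s'$.

Thus $E\ge20\rho^{-62}w_u\ge10w_u\ge2\Sigma_2$, which proves the claim.

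Claims 2 and 3 give $\Sigma_1+\Sigma_2-E\le17w_{62}$. ∎

**Lemma 5.** *The RSCF $\varphi$ is $(17w_{62}/n)$-strategy-proof.*

*Proof.* Let a voter with preference $Q$ report $Q'$, and let $U$ be an upper contour set of $Q$. It suffices to show, for every $P\in\mathbb D$, that
$$\xi_U(Q',P)+\xi_U(P,Q')\le\xi_U(Q,P)+\xi_U(P,Q)+17w_{62}.\tag{5}$$

Let $a=r_1(P)$. If $a\in Y\cup G_0$, then $\xi(P,\cdot)$ is constant, and Lemma 3 gives (5). Otherwise $P$ is a chooser and makes no offers, so $\xi_U(Q,P)=1$. Then (5) is immediate in three cases.

- If $r_1(Q')\notin U$, then $\xi_U(Q',P)=0$.
- If $a\in U$, then $\xi_U(P,Q)=1$. Indeed, an outcome other than $a$ arises only if $Q$ is a setter. By (2), it is a gate or a lit digit of lower level than $a$. By (a) and (b), $Q$ ranks it above $a$.
- If $a\notin U$ and $Q'$ is not a setter, then $\xi_U(P,Q')=0$.

In the remaining case, $a\notin U$ and $Q'$ is a setter whose peak, in $Y_{k'}$ say, is ranked by $Q$ above $a\in X$. So $Q$ is not a chooser. If $Q$ is in a hub cell, then $k'=1$ and $\xi_U(P,Q')\le w_1$. If $Q$ is a setter with peak in $Y_k$, then $k'\le k+1$, and Lemma 4 applies. ∎

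Finally, $17w_{62}\le17\rho^{61-K}\le34\cdot2^{-K/64}$. For large $|M|$ we have $K\ge|M|/(3q)$, and this bound is at most $2^{-c|M|}$ with $c=2^{-72}$. This proves the theorem when $M=A$.

### Step 4. Attaching the ends

**Lemma 6.** *Let $\mathbb D$ be regular with reversed preferences $\underline P,\overline P$, and let $a=r_1(\underline P)$. Let $\varphi$ be an anonymous, unanimous and $\delta$-strategy-proof RSCF on $\mathbb D$. For a new alternative $o$, define:*

- *$\mathbb D^+$, consisting of $P^o=(o,\underline P)$ and all preferences obtained from $\mathbb D$ by inserting $o$ anywhere below $a$;*
- *$\varphi^+$, which selects $o$ if everyone reports $P^o$, and otherwise applies $\varphi$ after deleting $o$.*

*Then $\mathbb D^+$ is regular, its graph is $\Gamma(\mathbb D)$ with the edge $\{o,a\}$ added, and $\varphi^+$ is anonymous, unanimous and $\delta$-strategy-proof.*

*Proof.* Minimal richness, connectedness and the description of the graph are immediate. The preferences $P^o$ and $(\overline P,o)$ are reverses of each other.

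As in Lemma 2, no-restoration follows if every $\mathbb D^+_{bb'}$ is connected. The set $\mathbb D^+_{oa}$ is a singleton. For any other pair, we may first leave $P^o$ by swapping $o$ and $a$. If $b\ne o$, lower $o$ to the bottom and follow a path of $\mathbb D_{bb'}$, or any path of $\mathbb D$ if $b'=o$. If $b=o$, raise $o$ to just below $a$ and follow a path of $\mathbb D_{ab'}$. Along it, an alternative that passes $a$ now passes the block $(a,o)$ in two swaps.

Anonymity and unanimity are clear. The incentive constraints follow from those of $\varphi$ unless all other voters report $P^o$ and the true or reported preference is $P^o$. If it is the true preference, the voter obtains her peak. If it is a false report, she obtains $o$. This is worse for her than $a$, which she could obtain by reporting $(\underline P,o)$, and that report is already covered. ∎

Starting from the domain of Step 1, apply Lemma 6 $\underline k-1$ times at one end of the reversed pair and $m-\overline k$ times at the other. This attaches lines of those lengths to a graph without leaves. By the Fact, the resulting domain has the prescribed thresholds. The profile of Step 2 keeps its outcome when the new alternatives are ranked at the bottom. Every unanimous and strategy-proof RSCF selects only peaks at that profile, which gives the distance bound. ∎

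## B. Proof of Theorem 2

Let $\varphi$ be unanimous and $\delta$-strategy-proof, and put $\Lambda=\min\{2^{|M|},\lambda(\mathbb D)\}$. Step 1 shows that $\varphi$ is nearly tops-only. Step 2 analyzes movements of peaks along $\Gamma(\mathbb D)$. Step 3 constructs the ballots.

Write $u\lesssim v$ if $u\le v+(nm)^C\Lambda^2\delta$ for an absolute constant $C$, and $u\simeq v$ if both inequalities hold. For vectors and functions, these relations are meant coordinatewise. The proof has a fixed number of stages, and each adds polynomially many earlier errors. So $C$ increases only a bounded number of times.

### Step 1. The tops-only property

**Lemma 7.** *Fix $a\in A$. Let $g:\mathbb D_{bb'}\to\mathbb R$ vary by at most $\gamma$ between any two preferences that are adjacent or have the same upper contour set at $a$. Then $g$ varies by at most $2m^4\Lambda\gamma$ on $\mathbb D_{bb'}$.*

*Proof.* A shortest path in $\mathbb D_{bb'}$ gives the bound $\lambda(\mathbb D)\gamma$. Alternatively, jump to the last preference on the path with the current upper contour set at $a$, take one step, and repeat. No upper contour set is revisited. An upper contour set of a hybrid preference meets each of $L$ and $R$ in an interval, possibly empty. So there are at most $m^42^{|M|}$ such sets, and each costs at most $2\gamma$. ∎

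**Lemma 8.** *If two profiles have the same peaks, their outcomes satisfy $\varphi(P)\simeq\varphi(P')$.*

*Proof.* Suppose a voter switches between two preferences that share an upper contour set $U$. Applying Definition 2 in both directions shows that $\varphi_U$ changes by at most $\delta$. If they have the same upper contour set at $a$, then $\varphi_a$ changes by at most $2\delta$.

Let $P_i,P_i'$ be adjacent, differing on the pair $\{b,b'\}$, and put
$$D(P_{-i})=\varphi(P_i,P_{-i})-\varphi(P_i',P_{-i}).$$
Then $|D_a|\le2\delta$ for $a\notin\{b,b'\}$. Hence $|D_U-D_b|\le2m\delta$ for every set $U$ that contains $b$ but not $b'$.

Let $j\ne i$, and let $P_j,P_j'$ agree on $\{b,b'\}$. Suppose they are adjacent, or have the same upper contour set at the better of $b$ and $b'$. Then they share an upper contour set that separates $b$ from $b'$. Let $U$ be this set or its complement, whichever contains $b$. Replacing $P_j$ by $P_j'$ changes $D_U$ by at most $2\delta$, and hence $D_b$ by at most $5m\delta$. By Lemma 7, any replacement of $P_j$ that preserves its ranking of $\{b,b'\}$ changes $D_b$ by at most $10m^5\Lambda\delta$.

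Suppose now that $P_i$ and $P_i'$ have the same peak. Replace each $P_j$ by whichever of them agrees with it on $\{b,b'\}$. Afterwards $D=0$ by unanimity. The same argument applies to $D_{b'}$. Thus a swap that preserves the peak changes each probability by at most $\gamma=10nm^5\Lambda\delta$.

Finally, take any two preferences of voter $i$ with the same peak $x$, and let $a\ne x$. Within $\mathbb D_{xa}$, a swap that changes the peak does not involve $a$, so it changes $\varphi_a$ by at most $2\delta$. Lemma 7, applied to $\varphi_a(\cdot,P_{-i})$ on $\mathbb D_{xa}$, bounds the total change by $2m^4\Lambda\gamma$. The probability of $x$ is determined by the others. Changing one voter at a time completes the proof. ∎

### Step 2. Movements along edges

Fix one preference with each peak, and let $\phi(x_1,\dots,x_n)$ be the outcome at the corresponding profile. For an edge $\{a,b\}$ of $\Gamma(\mathbb D)$, put
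$$\tau_i^{ab}(x_{-i})=\phi_b(b,x_{-i})-\phi_b(a,x_{-i}).$$
Apply Definition 2 to two adjacent preferences with peaks $a$ and $b$. Together with Lemma 8, it gives
$$\phi(b,x_{-i})-\phi(a,x_{-i})\simeq\tau_i^{ab}(x_{-i})(\mathbf e_b-\mathbf e_a),\qquad\tau_i^{ab}\gtrsim0.\tag{6}$$

Suppose another voter moves along a different edge. One of $a,b$ is not on that edge, and by (6) its probability changes by $\simeq0$ at both profiles. Hence $\tau_i^{ab}$ changes by $\simeq0$.

Let $v_{ab}(S)$ be the probability of $b$ when the voters in $S$ have peak $b$ and the rest have peak $a$. Then $v_{ab}(\emptyset)=0$ and $v_{ab}(N)=1$. By (6),
$$v_{ab}(T)\lesssim v_{ab}(S)\ \text{ for }T\subseteq S,\qquad v_{ba}(N\setminus S)\simeq1-v_{ab}(S).\tag{7}$$
Moving the other voters to $a$ or $b$ without using the edge $\{a,b\}$ gives
$$\tau_i^{ab}(x_{-i})\simeq\begin{cases}v_{ab}(\{i\})&\text{if the edge lies on a cycle},\\ v_{ab}(S\cup\{i\})-v_{ab}(S)&\text{if it is a bridge},\end{cases}\tag{8}$$
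where $S$ consists of the other voters whose peaks lie on the side of $b$.

Now take edges $\{a,b\}$ and $\{b,a'\}$ with $a\ne a'$. Give peak $a'$ to the voters in $S$ and peak $a$ to the rest. By (6), this profile has $\phi_a\simeq1-v_{ab}(S)$ and $\phi_{a'}\simeq v_{ba'}(S)$. These probabilities sum to at most one, so
$$v_{ab}\gtrsim v_{ba'}.\tag{9}$$

**Lemma 9.** *If $|M|\ge3$, there is a probability vector $\varepsilon$ on $N$ such that $v_{ab}(S)\simeq\varepsilon(S)$ and $\tau_i^{ab}\simeq\varepsilon_i$ for all $S$, all $i$ and every edge $\{a,b\}\subseteq M$.*

*Proof.* Call $v_{ab}$ *nearly additive* if $v_{ab}(S)\simeq\sum_{i\in S}v_{ab}(\{i\})$ for all $S$. By (8), this holds for edges on cycles. If two nearly additive functions satisfy $v\gtrsim v'$, then passing to complements gives $v\simeq v'$, since both equal one at $N$.

The graph on $M$ has no leaf. So any directed edge $(a,b)$ in $M$ can be extended, without backtracking, to reach an edge on a cycle within $m$ steps. The same is true backwards. By (9), $v_{ab}$ lies approximately between two nearly additive functions. It is therefore nearly additive itself.

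Now (7) gives $v_{ab}\simeq v_{ba}$, and (9) gives approximate equality for consecutive edges in $M$. Since the graph on $M$ is connected, all these functions agree approximately. For one edge, the numbers $v_{ab}(\{i\})$ are nonnegative and have sum $\simeq1$. Let $\varepsilon$ be a probability vector nearest to them in $\ell_1$ distance. The statement about $\tau_i^{ab}$ follows from (8). ∎

### Step 3. The ballots

For $2\le k\le m$, put $v_k(S)=\varepsilon(S)$ if $|M|\ge3$ and $\underline k<k\le\overline k$. For every other $k$, the edge $\{a_{k-1},a_k\}$ is a bridge, and we put $v_k=v_{a_{k-1}a_k}$. By (7), (9) and Lemma 9, $v_k(S)$ is approximately nondecreasing in $S$ and nonincreasing in $k$. Define
$$u_k(S)=\max_{k'\ge k,\ T\subseteq S}v_{k'}(T),\qquad \hat v_k(S)=\begin{cases}\min\{u_k(S),\varepsilon(S)\}&\text{if }|M|\ge3\text{ and }k>\underline k,\\ u_k(S)&\text{otherwise}.\end{cases}$$

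Then $\hat v_k\simeq v_k$, and $\hat v_k(S)$ is exactly nondecreasing in $S$ and nonincreasing in $k$. It equals $0$ at $\emptyset$ and $1$ at $N$. If $|M|\ge3$, it equals $\varepsilon(S)$ for $\underline k<k\le\overline k$. Thus $\beta_S([a_k,a_m])=\hat v_k(S)$ defines a PFBR $\psi$, which is a $(\underline k,\overline k)$-PFBR when $|M|\ge3$. By the Fact, $\psi$ is unanimous and strategy-proof.

Under $\psi$, moving voter $i$'s peak from $a_{k-1}$ to $a_k$ transfers probability $\hat v_k(S\cup\{i\})-\hat v_k(S)$ from $a_{k-1}$ to $a_k$. Here $S$ consists of the other voters with peaks in $[a_k,a_m]$. If $|M|\ge3$, moving her peak within $M$ transfers $\varepsilon_i$ from the old peak to the new one.

By (6), (8) and Lemma 9, $\phi-\psi$ therefore changes by $\simeq0$ whenever one peak moves along an edge. It vanishes at unanimous profiles, and every vector of peaks is reached from such a profile in at most $nm$ moves. So $\phi\simeq\psi$, and Lemma 8 gives $\varphi\simeq\psi$. Summing over at most $m$ alternatives yields the distance bound. ∎

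## References

Birrell, E., and R. Pass (2011). Approximately strategy-proof voting. *Proceedings of IJCAI*, 67–72.

Chatterji, S., S. Roy, S. Sadhukhan, A. Sen, and H. Zeng (2022). Probabilistic fixed ballot rules and hybrid domains. *Journal of Mathematical Economics* 100, 102656. arXiv:2105.10677.

Chatterji, S., A. Sen, and H. Zeng (2014). Random dictatorship domains. *Games and Economic Behavior* 86, 212–236.

Chatterji, S., and H. Zeng (2018). On random social choice functions with the tops-only property. *Games and Economic Behavior* 109, 413–435.

Ehlers, L., H. Peters, and T. Storcken (2002). Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences. *Journal of Economic Theory* 105, 408–434.

Farace, G. (2026). Rows and columns: Gibbard's theorems on restricted domains. arXiv:2612.31716.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45, 665–681.

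Kautz, W. H. (1958). Unit-distance error-checking codes. *IRE Transactions on Electronic Computers* EC-7, 179–180.

Kumar, U., S. Roy, A. Sen, S. Yadav, and H. Zeng (2021). Local global equivalence for unanimous social choice functions. *Games and Economic Behavior* 130, 299–308.

Leung, S., E. Lui, and R. Pass (2015). Stronger impossibility results for strategy-proof voting with i.i.d. beliefs. arXiv:1504.02514.

Nissim, K., R. Smorodinsky, and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *Proceedings of ITCS*, 203–213.

Peters, H., S. Roy, and S. Sadhukhan (2021). Unanimous and strategy-proof probabilistic rules for single-peaked preference profiles on graphs. *Mathematics of Operations Research* 46, 811–833.

Sato, S. (2013). A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one. *Journal of Economic Theory* 148, 259–278.

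Schummer, J. (2004). Almost-dominant strategy implementation: exchange economies. *Games and Economic Behavior* 48, 154–170.
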